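# A Tight Conditional Bound for Determinants of Sparse Matrices of Truncated Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiedemann's method obtains the determinant of a sparse matrix from a linearly recurrent sequence. Hyun, Neiger and Schost adapted it to $n\times n$ matrices with $O(n)$ nonzero entries over $\mathbb A=\mathbb K[x]/\langle x^d\rangle$, with cost $\tilde O(n^2d)$. We show that this cost is conditionally optimal. For any fixed finite field and any polynomial relation between $n$ and $d\ge2$, an algorithm in time $(n^2d)^{1-\varepsilon}$ would beat exhaustive search by an exponential factor for the satisfiability of branching programs. The same holds for minimal polynomials. We also give a Monte Carlo determinant algorithm that reaches $\tilde O(n^2d)$ on all sparse matrices, whereas the earlier one needs a constant part of corank at most $1$. It uses one scalar sequence at precision $2d-2$. Over large finite fields, we prove unconditionally that black-box methods based on one such sequence cannot use less precision in the worst case.

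## 1 Introduction

Determinants and minimal polynomials of sparse matrices are among the main uses of linear recurrences in computer algebra. Over a field $\mathbb K$, Wiedemann [20] computes $2n$ terms $u^TA^iv$ and finds their recurrence, in $\tilde O(n^2)$ operations when $A$ has $O(n)$ nonzero entries. Hyun, Neiger and Schost [9, Sec. 8] carry this approach over to $\mathbb A=\mathbb K[x]/\langle x^d\rangle$. They obtain the cost $\tilde O(n^2d)$ for the determinant, and for the minimal polynomial when $A(0)$ is nonderogatory. In comparison, dense determinants cost $\tilde O(n^\omega d)$, where $\omega$ is an exponent of matrix multiplication [11]. As the input has size only $O(nd)$, one may hope for much better.

In this paper, we show that the product $n^2d$ cannot be improved by any power without a major advance on satisfiability. Fix a finite field and a rational $\gamma\ge0$, and let $d=\max(2,\lceil n^\gamma\rceil)$. In Section 3, we turn any determinant algorithm in time $(n^2d)^{1-\varepsilon}$ into a randomized satisfiability algorithm in time $2^{(1-\varepsilon')\nu}S^{O(1)}$ for branching programs with $\nu$ variables and size $S$. Our hard matrices have at most $3n$ nonzero entries, all of the form $cx^i$, and we need just one coefficient of the determinant. Thus the factor $d$ does not come from the size of the input or of the output.

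The exponential time hypothesis and its strong form, which concern clauses of bounded width, were reported to be refuted in 2026. We use neither. The corresponding hypothesis for CNF formulas of unbounded width [7] is reported to remain open [13, Sec. 1.2]. Its randomized form suffices for our lower bound, and so does the weaker hypothesis for branching programs, in the spirit of [2].

A matching upper bound requires one more step. The algorithm of [9] multiplies $A$ by a random diagonal matrix to make its constant part nonderogatory. No multiplier can do this when $A(0)$ has corank at least $2$, as for $A=xI_n$, although the determinant may well be nonzero. In Section 4 we give a Monte Carlo algorithm of cost $\tilde O(n^2d)$ for all sparse matrices, which computes its sequence modulo $x^{2d-2}$. We then show, for $d\ge3$ and large finite fields, that one sequence modulo $x^{2d-3}$ is not enough for black-box matrices, whichever invertible preconditioners and projections are chosen in advance.

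Finally, Section 5 extends the conditional lower bound to minimal polynomials, including over $\mathbb K$ itself, and to the generation of Wiedemann's sequence.

We know of no published lower bound of order $n^2d$ for these problems. Musco et al. [15] reduce triangle detection to determinants and other spectral sums through traces of powers. Lincoln, Vassilevska Williams and Williams [12] derive bounds for short cycles in sparse graphs from clique hypotheses. Bafna and Vyas [4] take the quadratic hardness of sparse rank as an assumption.

Our reduction combines three known tools: splitting and listing assignments [21], Behrend's sets [5] as a consistency test [1, 3], and the clock and shift basis of a matrix algebra [17]. On the algorithmic side, Elsheikh et al. [8] compute the Smith form of a sparse matrix over $\mathbb A$ in $\tilde O(n^2d^3)$ operations. Our preconditioning follows the idea of Kaltofen and Saunders [10], and loss of precision in Euclidean algorithms is studied in [6, 14].

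Two questions remain open. Our lower bound does not cover determinants for $d=1$, and we give no matching algorithm for the annihilator of an arbitrary sparse matrix.

## 2 Matrices, Programs and Encodings

In this section, we fix the objects and tools used in the reduction.

### 2.1 Sparse matrices over $\mathbb K[x]/\langle x^d\rangle$

Upper bounds count operations in $\mathbb K$. In the conditional lower bounds, $\mathbb K$ is a fixed finite field, time is measured on a word RAM, and algorithms may err with probability $1/3$.

Let $\mathcal C_{n,d}$ be the set of matrices $A\in\mathbb A^{n\times n}$ such that:

- $A$ has at most $3n$ nonzero entries, each of the form $cx^i$ with $c\in\mathbb K$;
- $A(0)$ is upper triangular, with $1$ on the diagonal and $-1$ just above it.

The *size* of a factorization $T=T_1\cdots T_L$ in $\mathbb K[x]^{m\times m}$ is $(L+1)m$ plus the total number of nonzero terms $cx^i$ in the entries of the factors. We write $[x^t]f$ for the coefficient of $x^t$ in $f$, and $[N]=\{0,\dots,N-1\}$.

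### 2.2 Branching programs

A *branching program* on $\nu$ Boolean variables has $w$ states, among them a start state and an accepting state, and a nonempty list of steps. Each step reads one variable and applies a map on the states that depends on the value read. Its size $S$ is $\nu$ plus $w$ times the number of steps. CNF formulas of any width have such programs of polynomial size.

Let $M_j$ be the $0/1$ transition matrix of step $j$ under a given assignment, and let $H$ have a single $1$, in position (accepting, start). Then $\operatorname{tr}(M_1M_2\cdots H)$ is $1$ if the assignment is accepted, and $0$ otherwise.

**Hypothesis BP.** For no $\varepsilon>0$ can a randomized algorithm decide, in time $2^{(1-\varepsilon)\nu}S^{O(1)}$, whether a branching program accepts some assignment.

### 2.3 Average-free encodings

The following is a form of Behrend's construction [5].

**Lemma 2.1.** *Let $N,h\ge1$ and $\rho=\lceil N^{1/h}\rceil$. There is an explicit map $\phi:[N]\to[h\rho]^{h+2}$ such that, for positive integers $\lambda_i$ of sum $\lambda$,*
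$$\sum_i\lambda_i\phi(a_i)=\lambda\phi(a_0)\quad\Longrightarrow\quad a_i=a_0\text{ for all }i.$$
*If $r\ge\lambda h\rho$, this remains true when the equation is taken modulo $r$, and also when each $\phi(a)$ is read as an integer in base $r$.*

*Proof.* Let $\mathbf a\in[\rho]^h$ list the digits of $a$ in base $\rho$. Let $\phi(a)$ be $\mathbf a$ followed by the quotient and remainder of $\|\mathbf a\|^2$ by $\rho$. The equation gives $\sum\lambda_i\mathbf a_i=\lambda\mathbf a_0$ and $\sum\lambda_i\|\mathbf a_i\|^2=\lambda\|\mathbf a_0\|^2$, hence $\sum\lambda_i\|\mathbf a_i-\mathbf a_0\|^2=0$. For the last claims, all coordinates of both sides lie in $[r]$, so no reduction or carry occurs. ∎

## 3 Lower Bound via Clock and Shift Matrices

**Theorem 3.1.** *Fix a finite field $\mathbb K$, a rational $\gamma\ge0$ and $\varepsilon>0$, and let $d=\max(2,\lceil n^\gamma\rceil)$. If $[x^{d-1}]\det A$ can be computed for all $n$ and all $A\in\mathcal C_{n,d}$ in time $O((n^2d)^{1-\varepsilon})$, then Hypothesis BP is false.*

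We pack about $n^2d$ assignments into one trace. One part of an assignment is stored as a shift of the coordinates, a second part as a frequency, and the rest as an exponent of $x$. The first two parts each take about $n$ values, yet they share one space of dimension about $n$.

### 3.1 From a sum to a trace

Fix integers $h\ge1$ and $k\ge0$, on which implied constants may depend. Let $\beta,\ell\ge2$. Suppose we are given matrices $P_j(a)$, $Q_j(b)$, $R_{j,i}(c)$ in $\mathbb K^{w\times w}$, for $1\le j\le\ell$, $1\le i\le k$, $a,b\in[\beta^h]$ and $c\in[\beta]$. Define
$$\Sigma=\sum_{a,b,c_1,\dots,c_k}\operatorname{tr}\prod_{j=1}^{\ell}P_j(a)\,Q_j(b)\,R_{j,1}(c_1)\cdots R_{j,k}(c_k).\tag{1}$$

**Lemma 3.2.** *In time $\beta^{h+5}(\ell w\log\beta)^{O(1)}$, one can construct an integer $t$ and a factorization of size $\beta^{h+5}(\ell w)^{O(1)}$ of a matrix $T$ over $\mathbb K[x]$ such that $[x^t]\operatorname{tr}T=\Sigma$. Moreover $t\le\beta^{k(1+2/h)}\ell^{O(1)}$, and $t=0$ if $k=0$.*

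*Proof.* **Clock and shift.** Let $\Lambda=\ell(\ell+1)/2$. By Bertrand's postulate there is a prime $r\ne\operatorname{char}\mathbb K$ with $\Lambda h\beta\le r\le4\Lambda h\beta$. Put
$$\mathbb L=\mathbb K[\zeta]/\langle1+\zeta+\dots+\zeta^{r-1}\rangle,\qquad\Gamma=(\mathbb Z/r\mathbb Z)^{h+2}.$$
For $u,v\in\Gamma$, define matrices acting on the basis $(e_p)_{p\in\Gamma}$ of $\mathbb L^\Gamma$ by
$$X^ue_p=e_{p+u},\qquad Z^ve_p=\zeta^{v\cdot p}e_p.$$
Since $r$ is prime, $\sum_{p}\zeta^{v\cdot p}=0$ for $v\ne0$. We therefore have
$$Z^vX^u=\zeta^{u\cdot v}X^uZ^v,\qquad\operatorname{tr}(X^uZ^v)=\begin{cases}|\Gamma|&\text{if }u=v=0,\\0&\text{otherwise.}\end{cases}\tag{2}$$

**Encodings.** Let $\phi:[\beta^h]\to\Gamma$ be the map of Lemma 2.1, taken modulo $r$. Let $\psi:[\beta]\to\mathbb N$ be the map of that lemma for $N=\beta$, read in base $\ell h\lceil\beta^{1/h}\rceil$. Put
$$E=\max\psi,\qquad x_i=x^{(2\ell E+1)^{i-1}},\qquad t=\ell E\sum_{i=1}^k(2\ell E+1)^{i-1}.$$
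Since $E\le\beta^{1+2/h}\ell^{O(1)}$, the claims on $t$ hold.

**The product.** Define the following matrices over $\mathbb L[x]$, where $\lambda$ is any integer:
$$\mathbf P_j=\sum_aX^{\phi(a)}\otimes P_j(a),\qquad\mathbf Q_j=\sum_bZ^{\phi(b)}\otimes Q_j(b),\qquad\mathbf R_{j,i}=\sum_cx_i^{\psi(c)}I\otimes R_{j,i}(c),$$
$$\mathbf X_\lambda=\sum_aX^{\lambda\phi(a)}\otimes I,\qquad\mathbf Z_\lambda=\sum_bZ^{\lambda\phi(b)}\otimes I,\qquad\mathbf G_i=\sum_cx_i^{\ell(E-\psi(c))}I\otimes I.$$
Let
$$\mathbf T=\Bigl(\prod_{j=1}^\ell\mathbf P_j\mathbf Q_j\mathbf R_{j,1}\cdots\mathbf R_{j,k}\Bigr)\,\mathbf Z_{-\ell-1}\,\mathbf X_{\Lambda-\ell}\,\mathbf Z_1\,\mathbf X_{-\Lambda}\,\mathbf G_1\cdots\mathbf G_k.$$

Expand this product, with a separate summation index for each factor. In each term, the exponent of each $x_i$ lies between $0$ and $2\ell E$. A term thus has degree $t$ exactly when all these exponents equal $\ell E$. By (2), it contributes to $[x^t]\operatorname{tr}\mathbf T$ only if its indices satisfy
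$$\sum_j\phi(a_j)+(\Lambda-\ell)\phi(a')=\Lambda\phi(a),\qquad\sum_j\phi(b_j)+\phi(b')=(\ell+1)\phi(b),$$
$$\sum_j\psi(c_{j,i})=\ell\,\psi(c_i)\quad(1\le i\le k).$$
As $\ell\ge2$, we have $\Lambda-\ell\ge1$ and $\ell+1\le\Lambda$. By Lemma 2.1, these equations hold exactly when $a_j=a'=a$, $b_j=b'=b$ and $c_{j,i}=c_i$ for all $i,j$.

In such a term, with $u=\phi(a)$ and $v=\phi(b)$, the first tensor factor is
$$(X^uZ^v)^\ell\,Z^{-(\ell+1)v}\,X^{(\Lambda-\ell)u}\,Z^v\,X^{-\Lambda u}.$$
Move every $X$ to the left using (2). The first $\ell$ of them contribute $\binom\ell2u\cdot v$ to the exponent of $\zeta$. The next one crosses a total of $Z^{-v}$ and contributes $-(\Lambda-\ell)u\cdot v=-\binom\ell2u\cdot v$. The last one crosses a total of $Z^0$. So this factor is the identity, and
$$[x^t]\operatorname{tr}\mathbf T=|\Gamma|\,\Sigma.$$

**Descent to $\mathbb K$.** Let $\theta=(1-\zeta)/(r|\Gamma|)$. Obtain $T$ from $\theta\mathbf T$ by replacing each entry by its multiplication matrix, of order $r-1$ over $\mathbb K[x]$. The traces of $1$ and $\zeta$ over $\mathbb K$ are $r-1$ and $-1$. Hence $\theta|\Gamma|$ has trace $1$, and $[x^t]\operatorname{tr}T=\Sigma$.

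**Sparse factors.** The matrices $\mathbf Q_j,\mathbf Z_\lambda,\mathbf R_{j,i},\mathbf G_i$ and $\theta I$ are block diagonal with blocks of order $w$. The Fourier matrix $F=(\zeta^{p\cdot q})$ has inverse $|\Gamma|^{-1}(\zeta^{-p\cdot q})$ and satisfies $X^u=F^{-1}Z^uF$. So $\mathbf P_j$ and $\mathbf X_\lambda$ are conjugates by $F\otimes I$ of such block diagonal matrices. Being Kronecker powers, $F$ and $F^{-1}$ are products of $h+2$ matrices with $r$ nonzero entries per row.

Thus $T$ is a product of $O(\ell)$ matrices over $\mathbb K[x]$ of order less than $wr^{h+3}$. Since $\beta\le r$, each has at most $wr^2$ terms per row. The size is
$$O(\ell w^2r^{h+5})=\beta^{h+5}(\ell w)^{O(1)}.$$
The diagonal blocks that involve $\zeta$ are found by $O(\ell w^2)$ products by $F$, each costing $O(r^{h+4})$ operations in $\mathbb K$. This gives the time bound. ∎

### 3.2 From a trace to a determinant

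The first-order expansion of a determinant is a trace. We combine this standard fact with a gadget that makes the constant part nonderogatory.

**Lemma 3.3.** *Given a factorization $T=T_1\cdots T_L$ of size $s$ and integers $t\ge0$, $n\ge4s$ and $d\ge2t+2$, one can construct in time $\tilde O(nd)$ a matrix $A\in\mathcal C_{n,d}$ such that $[x^{d-1}]\det A=-[x^t]\operatorname{tr}T$.*

*Proof.* Let $m$ be the order of $T$. Create vertices $(j,p)$ for $0\le j\le L$ and $1\le p\le m$. For each term $cx^i$ of the entry $(p,q)$ of $T_j$, join $(j-1,p)$ to $(j,q)$ through a private vertex, by two arcs of weights $cx^i$ and $1$. This acyclic graph has $s$ vertices and at most $2s$ arcs. The weights of the paths from $(0,p)$ to $(L,q)$ sum to $T_{p,q}$.

Sort the vertices topologically. Between any two consecutive vertices $v,v'$, insert two new vertices $v_1,v_2$. Add arcs $v\to v_1\to v_2\to v'$ of weight $1$, and an arc $v\to v_2$ of weight $-1$. The two new routes from $v$ to $v'$ cancel, so path sums between old vertices do not change. Append a path with weights $1$ after the last vertex, to reach $n$ vertices.

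The weighted adjacency matrix $W$ is now strictly upper triangular, with $1$ just above the diagonal. Let $J$ have ones in the positions $((L,p),(0,p))$ and zeros elsewhere. Put $e=d-1-t$ and
$$A=I-W-x^eJ.$$
We have $e\ge1$, and $A$ has at most $2n+4s\le3n$ nonzero entries, each a single term. So $A\in\mathcal C_{n,d}$.

The entries of $(I-W)^{-1}$ are the path sums. Since $\det(I-W)=1$ and $2e\ge d$, we obtain in $\mathbb A$
$$\det A=\det\bigl(I-x^e(I-W)^{-1}J\bigr)=1-x^e\operatorname{tr}\bigl((I-W)^{-1}J\bigr)=1-x^e\operatorname{tr}T.\qquad∎$$

### 3.3 Proof of Theorem 3.1

We may assume $\varepsilon<1/(2+\gamma)$. Fix $h\ge10/\varepsilon$ such that $k=\gamma h$ is an integer. Take a branching program with $\nu$ variables, $w$ states and $\ell-1$ steps, and let $\beta=2^{\lceil\nu/(2h+k)\rceil}$. After adding $O(1)$ dummy variables, an assignment is a tuple $(a,b,c_1,\dots,c_k)$ with $a,b\in[\beta^h]$ and $c_i\in[\beta]$.

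For $j<\ell$, the transition matrix $M_j$ depends on one component of this tuple. Take it as the corresponding matrix among $P_j,Q_j,R_{j,i}$, and let the others be the identity. For $j=\ell$, set
$$P_\ell(a)=\xi_aH,\qquad Q_\ell(b)=\xi'_bI,\qquad R_{\ell,i}(c)=\xi_{i,c}I,$$
with independent uniform scalars in $\mathbb K$.

The sum (1) is then a multilinear form in $k+2$ groups of scalars, with one monomial for each accepted assignment. It is zero if no assignment is accepted. Otherwise it is nonzero with probability at least $2^{-k-2}$. A constant number of evaluations therefore decides satisfiability.

Apply Lemma 3.2, and let $s$ be the size of the factorization. For a large enough constant $C$, the integer $n=\beta^{h+5}(\ell w)^C$ satisfies $n\ge4s$ and $d\ge2t+2$. Indeed $t=0$ if $\gamma=0$, and $t\le\beta^{\gamma(h+2)}\ell^{O(1)}$ otherwise. By Lemma 3.3, $-\Sigma$ is the coefficient of $x^{d-1}$ in the determinant of a matrix in $\mathcal C_{n,d}$.

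By our assumption on $\varepsilon$, the construction takes time $O((n^2d)^{1-\varepsilon})S^{O(1)}$. Since $\beta^{(2+\gamma)h}=O(2^\nu)$, we have $n^2d=2^{(1+5/h)\nu}S^{O(1)}$. With a constant number of repetitions to reduce errors, the total time is
$$2^{(1+5/h)(1-\varepsilon)\nu}S^{O(1)}\le2^{(1-\varepsilon/2)\nu}S^{O(1)}.\qquad∎$$

Linear systems with these matrices are easy. Writing $U=(I-W)^{-1}$, we have $A^{-1}=U+x^eUJU$, so two sparse triangular solves suffice, at cost $\tilde O(nd)$.

## 4 Upper Bound via Continued Fractions

### 4.1 An algorithm for all sparse matrices

A *lift* of $A\in\mathbb A^{n\times n}$ is any matrix over $\mathbb K[[x]]$ that reduces to $A$. A sparse matrix has a sparse lift.

**Theorem 4.1.** *Let $d\ge2$ and $A\in\mathbb A^{n\times n}$. Algorithm 1 draws $3n$ elements from a set of $\kappa\ge2n$ nonzero elements of $\mathbb K$, and returns $\det A$ with probability at least $1-3n^3/\kappa$. It uses fewer than $2n$ matrix-vector products by an arbitrary fixed lift of $A$ modulo $x^{2d-2}$, and $\tilde O(n^2d)$ other operations in $\mathbb K$.*

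For $O(n)$ nonzero entries the total is $\tilde O(n^2d)$. If $\mathbb K$ is small, we work in an extension of degree $O(\log n)$, within the same bound.

Denote the lift by $A$ as well. In the analysis we may assume $\det A\ne0$, since adding a suitable $x^NI$ with $N\ge2d-2$ ensures this and does not affect the algorithm. Write $\operatorname{val}$ for the $x$-adic valuation. Let $\sigma_j$ be the least valuation of a $j\times j$ minor of $A$, with $\sigma_0=0$. By the Smith form, the differences $\sigma_j-\sigma_{j-1}$ are nonnegative and nondecreasing.

Let $G\in\mathbb K^{n\times n}$ be a Cauchy matrix. All its minors are nonzero, and a product by $G$ costs $\tilde O(n)$ operations [16]. For random constant diagonal matrices $D_1,D_2,D_3$, and for $\eta\in\{0,1\}$, set
$$B=D_1GD_2AD_3G,\qquad S_i=e_n^TB^ie_n,\qquad\Delta_j^{(\eta)}=\det(S_{a+b+\eta})_{0\le a,b<j}.$$

**Lemma 4.2.** *With probability at least $1-3n^3/\kappa$, for all $1\le j\le n$ and $\eta\in\{0,1\}$,*
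$$\operatorname{val}\Delta_j^{(\eta)}=2(\sigma_1+\dots+\sigma_{j-1})+\eta\,\sigma_j.\tag{3}$$

*Proof.* First treat the diagonal entries of $D_1,D_2,D_3$ as indeterminates. The valuation of a polynomial in them is the least valuation of its coefficients, and is additive on products. Write $M[I,J]$ for the minor of $M$ on rows $I$ and columns $J$.

Let $C=GD_2AD_3G$. By the Cauchy–Binet formula, a $j\times j$ minor of $C$ is a sum of all $j\times j$ minors of $A$, multiplied by nonzero constants and pairwise distinct monomials. Its valuation is therefore exactly $\sigma_j$.

For $I\subseteq\{1,\dots,n-1\}$, write $I^+=I\cup\{n\}$. Let $K_j$ have columns $e_n,Be_n,\dots,B^{j-1}e_n$. Its maximal minors vanish unless they use row $n$. For $j\ge2$, expansion along the first column and Cauchy–Binet give
$$K_j[I^+]=(-1)^{j-1}\sum_{|I'|=j-2}B[I,I'^+]\,K_{j-1}[I'^+].$$
The matrix $L_j$ with rows $e_n^T,\dots,e_n^TB^{j-1}$ satisfies the transposed recurrence, with the same signs. Since $\Delta_j^{(\eta)}=\det(L_jB^\eta K_j)$, we get
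$$\Delta_j^{(\eta)}=\sum(B^\eta)[J_{j-1}^+,I_{j-1}^+]\prod_{a=1}^{j-1}B[J_{a-1}^+,J_a]\;B[I_a,I_{a-1}^+].$$
Here $I_a$ and $J_a$ range over the $a$-element subsets of $\{1,\dots,n-1\}$. For $\eta=0$, only the terms with $I_{j-1}=J_{j-1}$ are nonzero.

Each nonzero term is a monomial in the entries of $D_1$ times a product of minors of $C$, and has the valuation stated in (3). Give the $i$th entry of $D_1$ weight $i$. Every free summation set occurs, possibly with $n$ added, as the row set of a minor of $B$. So the least weight is reached only when $I_a=J_a=\{1,\dots,a\}$ for all $a$. That term cannot cancel, which proves (3) for indeterminates.

The lowest coefficient in $x$ of $\Delta_j^{(\eta)}$ is thus a nonzero polynomial of degree $3j(j-1+\eta)$. These degrees sum to $3\sum_{j\le n}(2j^2-j)\le3n^3$, and the Schwartz–Zippel lemma concludes. ∎

We next recall the classical expansion of a series as a Stieltjes continued fraction [18, 19]. Over any field, suppose that $S_0=1$ and that $\Delta_j^{(0)}\Delta_j^{(1)}\ne0$ for $j\le n$. Start from $f_{-1}=1$ and $f_0=\sum_iS_iz^i$. The relations
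$$f_{i-1}-f_{i-2}=\alpha_iz\,f_i,\qquad f_i|_{z=0}=1\tag{4}$$
then define nonzero $\alpha_1,\dots,\alpha_{2n-1}$. With $\Delta_0^{(\eta)}=1$, they satisfy
$$\alpha_1\alpha_2\cdots\alpha_{2j-2+\eta}=\Delta_j^{(\eta)}/\Delta_{j-1}^{(\eta)}\qquad(1\le j\le n).\tag{5}$$

**Lemma 4.3.** *Assume (3). Then $\alpha_{2j-1}$, and $\alpha_{2j}$ if $j<n$, have valuation $\sigma_j-\sigma_{j-1}$. The coefficients of $f_i\bmod z^{2n-i}$ lie in $\mathbb K[[x]]$, and $\det B=\alpha_1\alpha_3\cdots\alpha_{2n-1}$.*

*Proof.* By (3), the products in (5) have valuation $2\sigma_{j-1}$ for $\eta=0$ and $\sigma_{j-1}+\sigma_j$ for $\eta=1$. This proves the first claim, so each $\alpha_i$ is in $\mathbb K[[x]]$.

Summing (4) gives $f_i=1+z\sum_{a=1}^{i+1}\alpha_af_a$ for $i\le2n-2$. By induction on $m$, the coefficient $[z^m]f_i$ lies in $\mathbb K[[x]]$ whenever $i+m<2n$.

Finally, (5) gives $\alpha_1\alpha_3\cdots\alpha_{2n-1}=\Delta_n^{(1)}/\Delta_n^{(0)}$. This equals $\det B$ because $L_n$ and $K_n$ are square. ∎

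> **Algorithm 1** SparseDeterminant$(A)$
>
> **Input:** a lift of $A\in\mathbb A^{n\times n}$, with $d\ge2$. **Output:** $\det A$.
>
> 1. Choose $D_1,D_2,D_3$. Set $c=\det(D_1D_2D_3)\det(G)^2$ and $\Pi=1$.
> 2. Set $f_{-1}=1$, and compute $f_0=\sum_{i<2n}S_iz^i$ at precision $2d-2$ in $x$.
> 3. For $i=1,\dots,2n-1$:
>    - (a) Set $g=(f_{i-1}-f_{i-2})/z\bmod z^{2n-i}$ and $\alpha_i=g|_{z=0}$.
>    - (b) If $i$ is odd, set $\Pi=\Pi\alpha_i\bmod x^d$.
>    - (c) If $i=2n-1$, return $\Pi/c$. Otherwise, if $x^{d-1}$ divides $\Pi$, return $0$.
>    - (d) Set $f_i=g/\alpha_i$ and lower the precision by $\operatorname{val}\alpha_i$. Fail if this division is impossible.

*Proof of Theorem 4.1.* Assume (3). We show by induction that the following holds whenever iteration $i=2j-1$ starts:

- $\sigma_{j-1}\le d-2$;
- the series are correct at precision $2d-2-2\sigma_{j-1}$;
- $\Pi=\alpha_1\alpha_3\cdots\alpha_{2j-3}\bmod x^d$.

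This is clear for $j=1$. In step (b), $\Pi$ has valuation $\sigma_{j-1}$, so the error in $\alpha_i$ affects the product only in degrees at least $2d-2-\sigma_{j-1}\ge d$. The new $\Pi$ is thus correct, and is the truncation of a series of valuation $\sigma_j$.

If $j=n$, the output is $\det B/c=\det A$. If $j<n$ and $\sigma_j\ge d-1\ge1$, then $\sigma_{j+1}>\sigma_j$, as the differences are nondecreasing. Hence $\sigma_n\ge d$, and the output $0$ is correct.

Otherwise $\sigma_j\le d-2$. By Lemma 4.3, the next two divisions are exact and each loses $\sigma_j-\sigma_{j-1}$ coefficients. They leave the positive precision $2d-2-2\sigma_j$, which completes the induction.

Step 1 costs $O(n^2)$ operations by Cauchy's determinant formula. Step 2 uses $2n-1$ products by $B$. Step 3 uses $O(n^2)$ operations on power series at precision less than $2d$. ∎

### 4.2 The precision cannot be lowered

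The next result is unconditional. It concerns methods that see $A$ only through one scalar sequence, and its hard matrices are dense.

**Theorem 4.4.** *Let $\mathbb K=\mathbb F_q$, $d\ge3$, $n=d-1$ and $\mathbb B=\mathbb K[x]/\langle x^{2d-3}\rangle$. Fix $P,Q\in\mathrm{GL}_n(\mathbb B)$ and $u,v\in\mathbb B^n$, and let $A=xM$ with $M$ uniform in $\mathbb B^{n\times n}$. Any function of the whole sequence $(u^T(PAQ)^iv)_{i\ge0}$ equals $\det A\bmod x^d$ with probability at most $n^2/q$.*

By averaging, the same holds if $P,Q,u,v$ and the function are chosen at random, independently of $A$. As $q$ grows, the best success probability thus tends to $0$ at precision $2d-3$, while by Theorem 4.1 it tends to $1$ at precision $2d-2$.

*Proof.* The matrix $N=PMQ$ is uniform, and knowing $\det A\bmod x^d$ amounts to knowing $\det N(0)$. Since $x^{2n-1}=0$ in $\mathbb B$, the sequence is determined by the values $u^TN^iv$ for $i\le2n-2$. We may assume $u(0)\ne0$ and $v(0)\ne0$, because removing a power of $x$ from $u$ or $v$ can only give more information.

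Let $K$ have columns $N^iv$ and $L$ have rows $u^TN^i$, for $0\le i\le n-2$. Let $b$ and $a$ be the vectors of signed maximal minors of $K$ and $L$. Then $b^TK=0$ and $La=0$, and Cauchy–Binet gives
$$\Delta:=\det(LNK)=b^T\operatorname{adj}(N)\,a.$$

For $\lambda\in\mathbb K$, put $N_\lambda=N+\lambda ab^T$. Then $N_\lambda^iv=N^iv$ and $u^TN_\lambda^i=u^TN^i$ for $i\le n-1$. So $N_\lambda$ has the same $a$, $b$, $\Delta$ and the same observed sequence as $N$. In particular, $N\mapsto N_\lambda$ is an action of the additive group of $\mathbb K$. Moreover
$$\det N_\lambda=\det N+\lambda\Delta.$$
If $\Delta(0)\ne0$, the $q$ matrices in the orbit of $N$ have distinct determinants modulo $x$, and the function is correct on at most one of them.

It remains to bound the probability that $\Delta(0)=0$. This is a polynomial of degree $(n-1)^2$ in the entries of $N(0)$. To see that it is nonzero, choose a basis over $\overline{\mathbb K}$ in which all coordinates $u_i$ of $u(0)^T$ and $v_i$ of $v(0)$ are nonzero. At $N(0)=\operatorname{diag}(\mu_1,\dots,\mu_{n-1},0)$, its value is
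$$\prod_{i<n}u_iv_i\mu_i\prod_{i<j<n}(\mu_i-\mu_j)^2,$$
which is nonzero for distinct nonzero $\mu_i$. The success probability is therefore at most $((n-1)^2+1)/q\le n^2/q$. ∎

## 5 Applications to Minimal Polynomials

For $A\in\mathcal C_{n,d}$, the vectors $A^ie_n$ with $i<n$ form a basis of $\mathbb A^n$, since they do so modulo $x$. The same holds for the rows $e_1^TA^i$. Hence the annihilator of $A$ is generated by its characteristic polynomial $\chi_A$, which is its minimal polynomial. This is the most favourable case of [9], where one sequence suffices and the cost is $\tilde O(n^2d)$. It is already hard.

**Corollary 5.1.** *Assume Hypothesis BP, and let $\mathbb K,\gamma,d,\varepsilon$ be as in Theorem 3.1.*

1. *The minimal polynomial of $A\in\mathcal C_{n,d}$ cannot be computed in time $O((n^2d)^{1-\varepsilon})$.*
2. *Neither can the partial sequence $(e_1^TA^ie_n)_{0\le i<2n}$.*
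3. *The minimal polynomial of a matrix in $\mathbb K^{n\times n}$ with at most $4n$ nonzero entries cannot be computed in time $O(n^{2-\varepsilon})$.*

*Proof.* We may take $\varepsilon$ small enough that costs in $\tilde O(nd)$ are negligible. Item 1 follows from Theorem 3.1, since $\det A=(-1)^n\chi_A(0)$.

For item 2, the Hankel matrix $(e_1^TA^{i+j}e_n)_{0\le i,j<n}$ is a product of two invertible Krylov matrices. Solving this Hankel system by Newton iteration recovers $\chi_A$ from the $2n$ terms in $\tilde O(nd)$ operations; see [16] and [9, Sec. 8.2].

For item 3, take $\gamma=0$, so that $d=2$. Let $\hat A$ be the matrix of $A$ acting on $\mathbb A^n\cong\mathbb K^{2n}$. It has at most $6n$ nonzero entries and characteristic polynomial $(y-1)^{2n}$. Each of the two coefficients of $e_1^TA^ie_n$ equals $u^T\hat A^iv$ for fixed unit vectors $u,v$.

The matrix $M=\hat A+vu^T$ has at most $4\cdot2n$ nonzero entries, and
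$$\chi_M=(y-1)^{2n}\Bigl(1-\sum_{i\ge0}u^T\hat A^iv\;y^{-i-1}\Bigr).$$
For $\lambda\ne1$ in $\overline{\mathbb K}$, the matrix $\lambda I-M$ is a rank-one update of an invertible matrix, so its corank is at most $1$. Thus $\chi_M$ is the minimal polynomial of $M$ times the power of $y-1$ that brings the degree to $2n$. Two minimal polynomials over $\mathbb K$ and two series divisions then give the sequence of item 2. ∎
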